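\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{{\bf N}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\D}{{\bf D}}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\tz}{\tilde{\boldsymbol{z}}}
\newcommand{\ip}[1]{\lfloor #1\rfloor}
\newcommand{\fp}[1]{\mathrm{fr}(#1)}
\newcommand{\DN}{$(\D+{\bf NPCA})$}

\begin{document}

\title{Binary Reachability of Pushdown Timed Automata:\\
a Short Proof from the Region Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dang proved that the binary reachability of a pushdown timed automaton
(with real or rational clocks and an untimed stack) has a finite
description. It consists of linear conditions on the fractional parts of
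the clocks, and of pushdown automata with reversal-bounded counters that
read the integral parts, the states and the two stack words (written in
opposite directions). Without the stack, the relation is definable in the
additive theory of reals (or rationals) and integers. We give a short,
self-contained proof of this theorem, allowing invariants and constraints
on clock differences. The clock values to be reached are placed in the
\emph{initial} values of extra clocks. One linear equation and the
ordinary region graph then give the characterization.
\end{abstract}

\section{Introduction}

A timed automaton \cite{AD94} is a finite control equipped with dense
clocks, which it can reset and compare with integers. Its basic tool is
the region graph, a finite quotient that tells which control states can
be reached. The \emph{binary reachability}, that is, the set of pairs of
configurations joined by a run, carries more information than this
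quotient. The clock values $0.3$ and $0.6$ lie in the same region, for
instance, but only the first can become $0.5$ by waiting. Comon and
Jurski \cite{CJ99} showed that the binary reachability is nevertheless
definable in the additive theory of reals and integers.

A \emph{pushdown timed automaton} (PTA) has an ordinary stack in addition
to its clocks. Dang \cite{D03} proved that its binary reachability is
\DN-definable: the fractional parts of the clocks are described by linear
inequalities, and all the other data by pushdown automata with
reversal-bounded counters. As a consequence, one can decide safety
properties that relate clock values linearly to the numbers of symbols on
the stack. His proof refines regions into patterns of pairs of
valuations, shows that patterns can be followed backwards along a run,
resynchronizes the integral parts of the clocks, and then invokes the
corresponding theorem for discrete time \cite{DIBKS00}.

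Several other proofs have appeared since. For timed automata they include
those of Dima \cite{Dima02}, Kr\v{c}\'al and Pel\'anek \cite{KP05}, and
Quaas, Shirmohammadi and Worrell \cite{QSW17}. Clemente and Lasota
\cite{CL18,CL21} handle a richer model, with a timed stack, by quantifier
elimination and a chain of reductions. The simplest proof we know is due
to Fr\"anzle, Quaas, Shirmohammadi and Worrell \cite{FQSW20}, for
automata without stack, invariants or constraints on clock differences.
It memorizes the source valuation in extra clocks. It then builds an
infinite automaton whose states hold the integral parts, a zone of
fractional parts, and a guess of the clocks that will be reset again.
This automaton is proved correct by a forward and a backward induction,
and is finally made finite by a bisimulation.

The reason for such constructions is that regions are exact in one
direction only. A path of the region graph can be followed \emph{from}
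every point of its first region, but from a given point it cannot always
be followed \emph{to} every point of its last region. Our proof therefore
moves the target to the start of the run. Suppose that clock $x_i$ should
have value $v_i'$ after $T$ time units. We start a new clock $y_i$ at
$v_i'-T$ and test $x_i=y_i$ at the end. Since $v_i'-T$ may be negative,
we add an integer $n_i$ to it, and take that integer away during the run
by resetting $y_i$ from $1$ to $0$ exactly $n_i$ times. One more clock
$y_0$, with target value $0$, fixes $T$. What remains is to ask whether a
fixed clock constraint can be reached using certain transitions a given
number of times, and the ordinary region graph answers this.

The proof needs no patterns, zones, backward simulation or guessing of
last resets. It does not track integral and fractional parts along a run.
They are separated once, in the final formula, because the statement of
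the theorem asks for it. The one fact about regions that we use is proved
below, so the main theorem relies only on Fourier--Motzkin elimination
and, for its assertion about timed automata, on Parikh's theorem.

Most ingredients have a history. Regions are from \cite{AD94}, and were
combined with a stack in \cite{BER95}. Counting the moments at which a
clock completes a time unit, and applying Parikh's theorem to the counts,
is the method of \cite{QSW17,CL18,FQSW20}; see also \cite{BDR08} on
durations of runs. Storing a valuation in the differences between extra
clocks and a reference clock is the memorization trick of \cite{FQSW20},
where the source is carried to the end of the run. The step that we
believe to be new is Lemma~\ref{target}, which puts the target at the
start and so lets the region graph be used unchanged.

Section~\ref{prel} fixes the formalism, and Section~\ref{regions} proves
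the fact about regions. Section~\ref{pta} defines PTAs and adds the
target clocks. Section~\ref{graph} passes to the region graph.
Section~\ref{main} derives the main theorem and its application to
verification, and Section~\ref{concl} closes with two remarks.

\section{Preliminaries}\label{prel}

Throughout, $\D$ is either the reals or the rationals, $\D^+$ is its
non-negative part, $\Z$ is the integers, and $\N=\{0,1,\dots\}$. A
\emph{dense} variable ranges over $\D$. We write $\ip{x}$ and $\fp{x}$
for the integral and fractional parts of $x$, componentwise on tuples.
A \emph{linear system} is a finite conjunction of inequalities $t>0$ or
$t\ge0$, where each $t$ is an affine expression with integer
coefficients. We use two classical results.
\begin{itemize}
\item \emph{Fourier--Motzkin elimination} (see \cite{S86}). If $\Phi$ is
a linear system and $x$ is dense, then $\exists x\,\Phi$ is effectively
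equivalent to a linear system. In particular, the first-order theory of
$(\D,+,<,0,1)$ is decidable.
\item \emph{Parikh's theorem} \cite{P66}. The set of letter-count vectors
of a context-free language is effectively definable in Presburger
arithmetic.
\end{itemize}

An \emph{NPCA} \cite{I78} is a nondeterministic one-way pushdown
automaton with finitely many counters, each of which switches between
increasing and decreasing a bounded number of times. A tuple of integers
followed by words is encoded as a string with separators, the integers
being in signed unary notation. An \emph{NPCA predicate} is a set of
tuples whose encodings form the language of an NPCA.

Our tuples contain two stack words. The first is written from bottom to
top and the second from top to bottom, which is the order in which a
stack is loaded and unloaded. The directions are left implicit in
\cite{D03}. Section~\ref{concl} shows that they have to be opposite.

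A relation on dense variables $\bx$, integer variables $\bq$ and words
$w,w'$ is \emph{\DN-definable} if it is equivalent to a finite
disjunction of formulas
\[
P(\fp{\bx})\ \wedge\ H(\ip{\bx},\bq,w,w'),
\]
where $P$ is a linear system and $H$ is an NPCA predicate. (The
definition in \cite{D03} also admits Boolean combinations in $P$, and
disjuncts $P\vee H$. We shall not need them.)

\begin{lemma}\label{split}
A linear system in dense variables $\bx$ and integer variables $\bn$ is
effectively equivalent to a finite disjunction of formulas
$P(\fp{\bx})\wedge Q(\ip{\bx},\bn)$, where $P$ and $Q$ are linear
systems.
\end{lemma}
\begin{proof}
Substitute $\ip{\bx}+\fp{\bx}$ for $\bx$. Each inequality becomes
$I+F\rhd0$, where ${\rhd}\in\{>,\ge\}$, $I$ is an integer-valued affine
expression in $\ip{\bx}$ and $\bn$, and $F$ is linear in $\fp{\bx}$. The
coefficients of $F$ give an integer $C$ with $|F|<C$. Then
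\[
I+F\rhd0\quad\text{iff}\quad
\bigvee_{j=-C}^{C}\bigl(I\ge j\ \wedge\ j+F\rhd0\bigr);
\]
from left to right, take $j=\min(I,C)$. Now distribute the conjunction
over these disjunctions. \qed
\end{proof}

\section{Clock Regions and Their Changes}\label{regions}

Fix a finite set of clocks and an integer $M\ge1$. A \emph{valuation}
$\bz$ gives each clock $i$ a value $z_i\in\D^+$. The valuation
$\bz+\delta$ adds $\delta$ to every clock, and $\bz{\downarrow_r}$ sets
the clocks in $r$ to $0$. A \emph{clock constraint} is a Boolean
combination of comparisons $z_i\bowtie d$ and $z_i-z_j\bowtie d$, where
$d\in\N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

Write $\bz\sim\tz$ if the two valuations satisfy the same comparisons
with $d\le M$. The equivalence classes are called \emph{regions}. There
are finitely many, and each is defined by a linear system. The next lemma
is the standard property of regions \cite{AD94}, in the version with
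clock differences (see \cite{BDFP04}). We phrase it as a rescaling of
time, in the spirit of \cite{FHL10}, since this also takes care of
invariants.

\begin{lemma}\label{region}
Let $\bz\sim\tz$.

(1). $\bz{\downarrow_r}\sim\tz{\downarrow_r}$ for every set $r$ of clocks.

(2). There is an increasing bijection $\varphi$ of $\D^+$ such that
$\bz+\delta\sim\tz+\varphi(\delta)$ for all $\delta\in\D^+$.
\end{lemma}
\begin{proof}
(1). Substituting $0$ for some clocks turns a comparison with $d\le M$
into another such comparison, a constant, or $-z_j\bowtie d$. The last is
decided by whether $z_j=0$.

(2). Consider the number $0$ and the numbers $d-z_i$, for all clocks $i$
and all $d\in\{0,\dots,M\}$. Comparing $d-z_i$ with $0$ amounts to
comparing $z_i$ with $d$. Comparing $d-z_i$ with $e-z_j$, where $d\ge e$,
amounts to comparing $z_i-z_j$ with $d-e$. Since $\bz\sim\tz$, the map
\[
0\mapsto0,\qquad d-z_i\mapsto d-\tilde z_i
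\]
is therefore well defined and strictly increasing. Extend it linearly
between consecutive points, and with slope $1$ beyond the extreme ones.
This gives an increasing bijection $\varphi$ of $\D$ that fixes $0$, and
\[
z_i+\delta\bowtie d
\quad\text{iff}\quad \delta\bowtie d-z_i
\quad\text{iff}\quad \varphi(\delta)\bowtie d-\tilde z_i
\quad\text{iff}\quad \tilde z_i+\varphi(\delta)\bowtie d .
\]
Differences of clocks do not change as time passes. \qed
\end{proof}

\section{Pushdown Timed Automata and Target Clocks}\label{pta}

A PTA $\A$ has a finite set of states (identified with integers), clocks
$x_1,\dots,x_k$, a stack alphabet $\Gamma$, a clock constraint $Inv(s)$
for each state $s$, and finitely many edges $(s,c,r,a,\gamma,s')$. Here
$c$ is a clock constraint, $r$ is a set of clocks, $a\in\Gamma$ and
$\gamma\in\Gamma^*$. A \emph{configuration} $(s,\bv,w)$ consists of a
state, a valuation and a stack word. There are two kinds of transitions.
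\begin{itemize}
\item \emph{Progress}: $(s,\bv,w)\to(s,\bv+\delta,w)$ for
$0<\delta\in\D$, provided that $\bv+\delta'$ satisfies $Inv(s)$ for all
$0\le\delta'\le\delta$.
\item \emph{Reset}: $(s,\bv,aw)\to(s',\bv{\downarrow_r},\gamma w)$ for an
edge $(s,c,r,a,\gamma,s')$, provided that $\bv$ satisfies
$Inv(s)\wedge c$ and $\bv{\downarrow_r}$ satisfies $Inv(s')$.
\end{itemize}
Omitting the stack gives a \emph{timed automaton}. A \emph{run} is a
finite sequence of consecutive transitions, and its \emph{duration} is
the sum of its amounts $\delta$. The \emph{binary reachability}
$\to^*_\A$ relates the first and last configurations of
runs.\footnote{The auxiliary clock $x_0$ of \cite{D03} is never tested
and is projected out of the binary reachability, so we omit it. We allow
the empty run. To exclude it, require at least one transition other than
a tick in the definitions of $\bn$-runs and of $H_\rho$ below. This costs
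one bit of finite control and changes nothing else.}

We extend $\A$ to a system $\B$ with $k+1$ \emph{target clocks}
$y_0,\dots,y_k$. They progress together with the other clocks, and the
transitions of $\A$ neither test nor reset them. For each $0\le i\le k$,
the system $\B$ has one more kind of transition, available in every state
and never compulsory.
\begin{itemize}
\item \emph{Tick of $y_i$}: if $y_i=1$, set $y_i$ to $0$ and leave
everything else as it is.
\end{itemize}
A valuation of $\B$ is written $(\bv,\bu)$, where
$\bu=(u_0,\dots,u_k)$ lists the values of the target clocks. It is
\emph{final} if it satisfies the clock constraint
\[
y_0=0\ \wedge\ x_1-y_1=0\ \wedge\ \dots\ \wedge\ x_k-y_k=0 .
\]
For $\bn\in\N^{k+1}$, an \emph{$\bn$-run to $(s',w')$} is a run of $\B$
that contains exactly $n_i$ ticks of each $y_i$, and ends in state $s'$
with stack word $w'$ and a final valuation.

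\begin{lemma}\label{target}
For any two configurations of $\A$, we have
$(s,\bv,w)\to^*_\A(s',\bv',w')$ iff there are $\bu\in(\D^+)^{k+1}$ and
$\bn\in\N^{k+1}$ such that
\begin{equation}\label{eq}
v_i'=(u_i-n_i)-(u_0-n_0)\qquad(1\le i\le k)
\end{equation}
and $\B$ has an $\bn$-run from $(s,(\bv,\bu),w)$ to $(s',w')$.
\end{lemma}
\begin{proof}
A tick subtracts exactly $1$ from its clock. So if $y_i$ starts at $u_i$
and ticks $n_i$ times in a run of duration $T$, it ends at $u_i+T-n_i$.

($\Leftarrow$). Let $T$ be the duration of the $\bn$-run. Since $y_0$
ends at $0$, we have $T=n_0-u_0$. Since $x_i$ ends equal to $y_i$, it
ends at $u_i+T-n_i$, which is $v_i'$ by (\ref{eq}). Deleting the ticks
and the target clocks leaves the required run of $\A$.

($\Rightarrow$). Let $T$ be the duration of the given run, and put
$v_0'=0$. For $0\le i\le k$ let
\[
n_i=\max(0,\lceil T-v_i'\rceil),\qquad u_i=v_i'-T+n_i\ \ge0,
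\]
where $\lceil\cdot\rceil$ rounds up. Then (\ref{eq}) holds. If $n_i>0$,
then $u_i<1$ and $n_i-u_i=T-v_i'\le T$, so the instants
$1-u_i,\,2-u_i,\,\dots,\,n_i-u_i$ lie in $(0,T]$. Start each $y_i$ at
$u_i$ and insert a tick of $y_i$ at each of these instants, cutting a
progress transition in two where necessary. Each tick finds $y_i=1$, and
none affects the clocks, state or stack of $\A$. Every $y_i$ ends at
$u_i+T-n_i=v_i'$, so the last valuation is final. \qed
\end{proof}

\begin{example}
Let a run start at $\bv=(0.3,\,1.2)$, wait $2.5$, reset $x_1$, and wait
$1.1$. Then $T=3.6$ and $\bv'=(1.1,\,4.8)$. The proof chooses
$\bu=(0.4,\,0.5,\,1.2)$ and $\bn=(4,3,0)$. Clock $y_0$ ticks at times
$0.6$, $1.6$, $2.6$ and $3.6$, clock $y_1$ at times $0.5$, $1.5$ and
$2.5$, and clock $y_2$ never. They end at $0$, $1.1$ and $4.8$.
\end{example}

\section{The Region Graph of the Extended Automaton}\label{graph}

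Take regions over all $2k+1$ clocks of $\B$, with $M\ge1$ at least as
large as every constant of $\A$. Then each test made by $\B$, and the
property of being final, has a constant truth value on each region.

A \emph{step} $(s,\bz)\xrightarrow{\lambda}(s',\bz')$ is a transition of
$\B$ with the stack word left out. Its label $\lambda$ is ${\sf p}$ for a
progress, ${\sf t}_i$ for a tick of $y_i$, and the stack operation
$(a,\gamma)$ for a reset (a dummy label if there is no stack). The
\emph{region graph} $G$ has a node $(s,\rho)$ for each state $s$ and
region $\rho$. It has an edge $(s,\rho)\xrightarrow{\lambda}(s',\rho')$
whenever there is such a step with $\bz\in\rho$ and $\bz'\in\rho'$. This
condition is a first-order sentence over $(\D,+,<,0,1)$, so the finite
graph $G$ can be computed.

For a region $\rho$, let $H_\rho(s,s',\bn,w,w')$ say that $G$ has a path
such that
\begin{itemize}
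\item it leads from $(s,\rho)$ to some $(s',\rho')$, where $\rho'$
consists of final valuations,
\item it has exactly $n_i$ labels ${\sf t}_i$, for each $i$, and
\item its stack operations can be executed in order on $w$, with result
$w'$.
\end{itemize}

\begin{lemma}\label{paths}
For every $\bz\in\rho$, the system $\B$ has an $\bn$-run from $(s,\bz,w)$
to $(s',w')$ iff $H_\rho(s,s',\bn,w,w')$.
\end{lemma}
\begin{proof}
Replacing valuations by their regions turns a run into a path with the
same labels. For the converse, it suffices to show that an edge
$(s_1,\rho_1)\xrightarrow{\lambda}(s_2,\rho_2)$ is realized by a step
from \emph{every} $\tz\in\rho_1$ into $\rho_2$. A path can then be
followed edge by edge from $\bz$, with the same ticks and stack
operations.

By definition, the edge is realized by a step from some
$\bz_1\in\rho_1$. If this step is a reset or a tick, then $\tz$ passes
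the same tests. By Lemma~\ref{region}(1) the result lies in $\rho_2$, so
it also meets any invariant required there. If the step is a progress by
$\delta>0$, take $\varphi$ from Lemma~\ref{region}(2) for $\bz_1\sim\tz$,
and let $\tz$ progress by $\varphi(\delta)>0$. As $\varphi$ maps
$[0,\delta]$ onto $[0,\varphi(\delta)]$, the two progresses visit the
same regions and end in the same one. In particular, the invariant holds
throughout. \qed
\end{proof}

No clocks occur in $H_\rho$, so it can be checked by a direct simulation.

\begin{lemma}\label{npca}
The following hold effectively for every region $\rho$.

(1). If $Q(\bq,\bn)$ is a linear system in integer variables, then
\[
\exists\bn\in\N^{k+1}\,\bigl(Q(\bq,\bn)\wedge H_\rho(s,s',\bn,w,w')\bigr)
\]
is an NPCA predicate.

(2). The relation obtained from $H_\rho$ by replacing $w$ and $w'$ with
their letter counts is Presburger. For a timed automaton, $H_\rho$ itself
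is Presburger.
\end{lemma}
\begin{proof}
(1). The NPCA reads the integers, keeping $s$ and $s'$ in its finite
control, and pushes $w$ above a bottom marker. It guesses a path of $G$
from $(s,\rho)$, executing the stack operations on the way. At a node
$(s',\rho')$ with $\rho'$ final it may stop and pop the whole stack,
matching it against $w'$.

To check $Q$, it keeps two counters for each inequality $t>0$ or
$t\ge0$. The constant term, each unary digit of $\bq$ and each tick on
the path contribute a fixed integer to $t$. Positive contributions are
added to one counter, and the absolute values of negative ones to the
other. At the end the two counters are compared by decreasing them
together. Each counter reverses at most once.

(2). Fix $s$ and $s'$, drop the integer inputs and the counters, and let
the automaton read a letter ${\sf t}_i$ whenever it follows an edge with
that label. Write $w'$ over a disjoint copy of $\Gamma$. The result is an
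ordinary pushdown automaton, and Parikh's theorem applies to its
language. \qed
\end{proof}

\section{The Binary Reachability Characterization and Safety
Verification}\label{main}

We can now prove the main theorem of \cite{D03}.

\begin{theorem}\label{thm}
The binary reachability of a PTA $\A$ is effectively \DN-definable, with
stack words encoded as in Section~\ref{prel}. If $\A$ is a timed
automaton, its binary reachability is effectively definable in the
additive theory of reals (or rationals) and integers.
\end{theorem}
\begin{proof}
For each region $\rho$, Fourier--Motzkin elimination turns
\[
\exists\bu\ \Bigl((\bv,\bu)\in\rho\ \wedge\
\bigwedge_{i=1}^k\ 0\le v_i'=(u_i-n_i)-(u_0-n_0)\Bigr)
\]
into a linear system $\Phi_\rho(\bv,\bv',\bn)$. By Lemmas~\ref{target}
and~\ref{paths}, $(s,\bv,w)\to^*_\A(s',\bv',w')$ is equivalent to
\begin{equation}\label{formula}
\bigvee_\rho\ \exists\bn\in\N^{k+1}\,
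\bigl(\Phi_\rho(\bv,\bv',\bn)\ \wedge\ H_\rho(s,s',\bn,w,w')\bigr).
\end{equation}
For a timed automaton, Lemma~\ref{npca}(2) makes (\ref{formula}) a
formula of the additive theory. In general, use Lemma~\ref{split} to
write $\Phi_\rho$ as $\bigvee_j(P_{\rho j}\wedge Q_{\rho j})$. Since
$\bn$ does not occur in $P_{\rho j}$, formula (\ref{formula}) becomes
\[
\bigvee_{\rho,j}\Bigl(P_{\rho j}(\fp{\bv},\fp{\bv'})\ \wedge\
\exists\bn\,\bigl(Q_{\rho j}(\ip{\bv},\ip{\bv'},\bn)\wedge
H_\rho(s,s',\bn,w,w')\bigr)\Bigr).
\]
By Lemma~\ref{npca}(1), the second conjunct of each disjunct is an NPCA
predicate. \qed
\end{proof}

The verification result of \cite{D03} also follows from (\ref{formula}).
A \emph{mixed linear relation} on two configurations is a Boolean
combination of linear inequalities, with integer coefficients, in their
states, clock values and stack letter counts, and of congruences that
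involve no clock values.

\begin{theorem}\label{verify}
Given a PTA $\A$ and a mixed linear relation $l$, it is decidable whether
some pair of configurations in $\to^*_\A$ satisfies $l$.
\end{theorem}
\begin{proof}
Put $l$ in disjunctive normal form and conjoin it with (\ref{formula}).
Since $l$ sees only the letter counts of $w$ and $w'$, we may replace
$H_\rho$ by the Presburger formula of Lemma~\ref{npca}(2). Apply
Lemma~\ref{split} to the inequalities that contain clock values. We
obtain finitely many disjuncts, each consisting of a linear system over
$\D\cap[0,1)$ and a Presburger formula, with no variable in common.
Satisfiability is decidable for both. \qed
\end{proof}

\section{Conclusions and Discussions}\label{concl}

Once the target valuation is placed in extra clocks at the start of a
run, the binary reachability of a PTA can be read off an ordinary region
graph. We end with two remarks, on which the proofs above do not depend.

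First, Lemmas~\ref{target} and~\ref{paths} treat stack operations only as
labels. Formula (\ref{formula}) therefore holds for any storage that is
operated on by edges and unaffected by time. The predicate $H_\rho$ then
describes reachability in an untimed machine with that storage and $k+1$
non-decreasing counters. This is the setting of the extensions discussed
in \cite{D03}. The timed stacks of \cite{CL18,CL21}, whose contents age,
are not covered.

Second, writing the stack words in opposite directions does not weaken
Theorem~\ref{thm}, because with equal directions the statement is false.
A PTA that never changes its stack would then yield an NPCA for
$L=\{w\#w: w\in\{a,b\}^*\}$, which a standard interchange argument rules
out. Reversal-bounded counters can be replaced by integer counters that
are tested only for being zero at the end \cite{G78}. So $L$ would be
generated by the derivations of total weight zero in a context-free
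grammar whose rules have weights in some $\Z^d$. Such a grammar can be
put in Chomsky normal form \cite{FS02}. For each $w$ of length $2\ell$,
choose a derivation tree of $w\#w$ of weight zero, and in it a subtree
whose yield has length in $(\ell,2\ell]$. The tree has $O(\ell)$ nodes,
so the position, length, root symbol and weight of the subtree take
polynomially many values. If two words agree on these data, exchanging
their subtrees gives words of $L$. The two yields are then equal, since a
yield is too short to cover both copies of any position of $w$. A yield
fixes at least $\ell$ letters of $w$, so at most $2^\ell$ of the
$2^{2\ell}$ words share the same data. This is impossible for large
$\ell$.

\end{document}
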